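# A Short Proof of the Stress Condition for the Unique Completability of Low Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Singer and Cucuringu conjectured, and Jackson, Jordán and Tanigawa proved, that a graph on $n\ge d+1$ vertices is globally completable in $\mathbb R^d$ if one of its generic $d$-dimensional frameworks has a completability stress matrix of rank $n-d$. We give a short, self-contained proof. It consists of differentiating the known entries formally with respect to the generic coordinates, followed by a few lines of linear algebra. No algebraic geometry or differential topology is needed.

The same device gives a direct proof of sufficiency in the characterization of the globally completable cluster graphs induced by connected multigraphs with at least two edges. We include proofs of necessity and of the local version, which follow known arguments.

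## 1 Introduction

A positive semidefinite matrix of rank at most $d$ records the scalar products of a list of vectors in $\mathbb R^d$. When only some of its entries are known, one would like to certify that they determine the others. Singer and Cucuringu [18] proposed a certificate modelled on the stress matrices of rigidity theory, and Jackson, Jordán and Tanigawa [10] proved it correct for generic vectors. The main purpose of this paper is to give an elementary proof of their theorem.

### 1.1 Local and global completability

Let $G=(V,E)$ be a graph on $n$ vertices, with loops allowed but without parallel edges. The neighbour set $N(v)$ contains $v$ when there is a loop at $v$. A *framework* $(G,p)$ in $\mathbb R^d$, $d\ge1$, assigns a vector $p_v\in\mathbb R^d$ to each vertex. We write $P$ for the $d\times n$ matrix with columns $p_v$, and likewise $Q$ for $(G,q)$. The two frameworks are *equivalent* if

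$$\langle p_u,p_v\rangle=\langle q_u,q_v\rangle\qquad(uv\in E).\tag{1}$$

They are *congruent* if $P^\top P=Q^\top Q$, that is, if $Q=AP$ for an orthogonal matrix $A$. We call $(G,p)$ *globally completable* if equivalence implies congruence for all $(G,q)$ in $\mathbb R^d$, and *locally completable* if it does so for all $q$ near $p$.

A framework is *generic* if its $dn$ coordinates are algebraically independent over $\mathbb Q$. The graph $G$ is globally (locally) completable in $\mathbb R^d$ if all its generic frameworks in $\mathbb R^d$ are. By considering minors we obtain two properties of a generic $p$.

**(G1)** Any $d$ or fewer of the vectors $p_v$ are linearly independent.

**(G2)** A matrix whose entries are polynomials over $\mathbb Q$ in the coordinates attains its maximum rank at $p$.

An *infinitesimal c-motion*, or simply a *motion*, of $(G,p)$ is a solution $m:V\to\mathbb R^d$ of

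$$\langle p_u,m_v\rangle+\langle p_v,m_u\rangle=0\qquad(uv\in E).\tag{2}$$

The coefficient matrix of this system is the *completability matrix* $C(G,p)$. A *completability stress* is a vector $\omega\in\mathbb R^E$ with $\omega^\top C(G,p)=0$. Its *stress matrix* $\Omega$ is the symmetric $n\times n$ matrix with entry $\omega_{uv}$ for a non-loop edge $uv$, entry $2\omega_{vv}$ for a loop $vv$, and zeros elsewhere. The stress condition then reads $P\Omega=0$. Thus the stress matrices are exactly the symmetric matrices supported on $E$ which satisfy $P\Omega=0$.

### 1.2 Previous work

The stress condition is Theorem 21 of [10]. Its proof follows Connelly's proof for global rigidity [2] and has three steps:

1. A stress of a generic framework is a stress of every equivalent framework.
2. An equivalent framework is therefore a linear image of the given one.
3. The linear map is orthogonal, because an induction on $d$ rules out a conic at infinity.

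The difficulty lies in the first step. For this, [10] quotes a proposition of Connelly which supplies a diffeomorphism between neighbourhoods of the two frameworks, and which rests on Tarski–Seidenberg elimination. Other treatments of this step use algebraic or semi-algebraic forms of Sard's theorem. See Gortler, Healy and Thurston [7], Garamvölgyi [6, Theorem 2.16], and Cruickshank, Mohammadi, Nixon and Tanigawa [5, Proposition 4.2]. Jordán and Tanigawa [12, Lemma 4.2] also obtain the underlying regularity statement from algebraic geometry. Király, Theran and Tomioka [13] treat complex rectangular matrices by algebraic-geometric methods.

Jackson, Jordán and Tanigawa also characterized the locally and the globally completable cluster graphs [10, Theorems 12 and 14]. They deduced the global result by coning from the body-bar theorem of Connelly, Jordán and Whiteley [4]. Tanigawa [19] gave a short proof of the latter. It constructs one globally rigid generic framework and appeals to the main theorem of [7] to pass to all of them.

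### 1.3 New results

Our contribution lies in the proofs. We obtain the first step by applying a derivation to (1) (Lemma 2). We replace the other two by the observation that each column of $P^\top P-Q^\top Q$ lies in $\ker\Omega$ and has too many zeros to be non-zero. The resulting proof of the stress condition for $n\ge d+1$ (Theorem 3) occupies Sections 2 and 3 and relies on no outside result.

Using derivations to linearize algebraic relations is classical. It underlies the Jacobian criterion [14, Chapter VIII] and Ingleton's theorem on algebraic matroids [9]. We are not aware of its earlier use in a proof of the stress condition. Our last step verifies a form of the Strong Arnold Property, whose links with completability and conics at infinity are studied in [3, 15]. Alfakih and Ye [1] combine a maximum rank stress with general position for a similar purpose.

In Section 4 we apply derivations to the cluster graphs of connected multigraphs with at least two edges, without using coning or the theorems of [4, 7]. The results of [10] on planar graphs are not considered here.

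## 2 Preliminaries

### 2.1 Derivations

Let $L\subseteq K$ be subfields of $\mathbb R$. A *derivation* $D:L\to K$ is an additive map with $D(ab)=aD(b)+bD(a)$. It vanishes on $\mathbb Q$. We apply derivations to vectors and matrices entrywise. The next lemma is standard, and we include its proof.

**Lemma 1.** *Let $p,q:V\to\mathbb R^d$ with $p$ generic, and let $K=\mathbb Q(p,q)$ be the field generated by their coordinates. For each coordinate $t$ of $p$ there is a derivation $D_t:K\to K$ which sends $t$ to $1$ and every other coordinate of $p$ to $0$.*

*Proof.* Start with $\partial/\partial t$ on the rational function field $\mathbb Q(p)$, and adjoin the coordinates of $q$ one at a time. It suffices to extend a derivation $D:L\to K$ to $L(\alpha)$, for $\alpha\in K$.

For $h\in L[X]$ let $h^D$ be obtained by applying $D$ to the coefficients. Put $\beta=0$ if $\alpha$ is transcendental over $L$. Otherwise put $\beta=-g^D(\alpha)/g'(\alpha)$, where $g$ is the minimal polynomial of $\alpha$. Here $g'(\alpha)\ne0$ since the characteristic is zero. The expression $h^D(\alpha)+h'(\alpha)\beta$ is additive in $h$ and obeys the product rule. It vanishes when $h(\alpha)=0$, because $h$ is then zero or a multiple of $g$. So we may take it as the definition of $D(h(\alpha))$, and extend to $L(\alpha)$ by the quotient rule. □

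### 2.2 Equivalent frameworks

The statement of the following lemma is essentially due to Connelly [2].

**Lemma 2.** *Let $(G,p)$ and $(G,q)$ be equivalent frameworks in $\mathbb R^d$ with $p$ generic. Then $C(G,p)$ and $C(G,q)$ have the same column space. In particular, they have the same rank and the two frameworks have the same stresses.*

*Proof.* Applying $D_t$ to (1) gives

$$C(G,p)\,D_tp=C(G,q)\,D_tq.$$

The left hand side is the column of $C(G,p)$ indexed by $t$. Hence the column space of $C(G,p)$ is contained in that of $C(G,q)$. Equality holds since $\operatorname{rank}C(G,q)\le\operatorname{rank}C(G,p)$ by (G2). □

## 3 A sufficient condition for global completability

**Theorem 3** (Jackson, Jordán and Tanigawa [10])**.** *Let $G$ be a graph on $n\ge d+1$ vertices. If some generic framework $(G,p)$ in $\mathbb R^d$ has a stress matrix $\Omega$ of rank $n-d$, then $G$ is globally completable in $\mathbb R^d$.*

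*Proof.* The $d$ rows of $P$ are independent and lie in $\ker\Omega$, so they span it. Thus every vector in $\ker\Omega$ has the form $(\langle a,p_v\rangle)_{v\in V}$ with $a\in\mathbb R^d$, and (G1) shows that

$$\text{a vector in }\ker\Omega\text{ with at least }d\text{ zero entries is zero.}\tag{3}$$

Let $v\in V$. The unit vector indexed by $v$ has $n-1\ge d$ zeros, so column $v$ of $\Omega$ is non-zero by (3). As $P\Omega=0$, this column gives a linear dependence among the vectors $p_u$, $u\in N(v)$. Hence $|N(v)|>d$ by (G1).

Now let $(G,q)$ be equivalent to $(G,p)$. Lemma 2 gives $Q\Omega=0$, and therefore

$$\Omega\,(P^\top P-Q^\top Q)=0.$$

Column $v$ of $P^\top P-Q^\top Q$ thus lies in $\ker\Omega$. It vanishes on $N(v)$ by (1), so it is zero by (3). Hence $P^\top P=Q^\top Q$, and $(G,p)$ is globally completable.

It remains to transfer the hypothesis to any other generic $p'$. The space of stress matrices of $(G,p)$ has a basis $\Omega_1,\dots,\Omega_s$ with entries in $\mathbb Q(p)$. Some minor of order $n-d$ of $\sum\lambda_i\Omega_i$ is a non-zero polynomial in $\lambda$, so it is non-zero at a rational $\lambda$. We may therefore choose $\Omega$ over $\mathbb Q(p)$. The field isomorphism $\mathbb Q(p)\to\mathbb Q(p')$ taking $p$ to $p'$ sends it to a stress matrix of $(G,p')$ of the same rank. □

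The assumption $n\ge d+1$ is implicit in [10], where the proof takes the stress to be non-zero. It cannot be dropped: for $n=d$ the zero stress of the edgeless graph has rank $n-d$.

## 4 Cluster graphs

Let $H=(U,F)$ be a loopless multigraph. Its *cluster graph* $G_H^\circ$ has a vertex for each end of each edge of $H$. The ends at $u\in U$ form the *cluster* $C_u$, which induces a complete graph with a loop at every vertex. The two ends of each $e\in F$ are joined by a *bar*, also denoted by $e$. Note that the bars are pairwise disjoint.

Put $k=\binom d2$. We call $H$ *$k$-tree-connected* if every partition of $U$ into $r$ parts is crossed by at least $k(r-1)$ edges. By the theorem of Nash-Williams [17] and Tutte [21], this holds if and only if $H$ has $k$ edge-disjoint spanning trees. We call $H$ *highly $k$-tree-connected* if $H-e$ is $k$-tree-connected for all $e\in F$.

Throughout this section $G=G_H^\circ$, where $H$ is connected and has at least two edges. This excludes only degenerate cases. An isolated vertex gives an empty cluster, and a single edge gives a complete graph. If $G$ is disconnected, then one component can be reflected, and for $d\ge2$ rotated, independently of the rest.

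### 4.1 Local completability

A motion is *trivial* if there is a skew-symmetric matrix $S$ with $m_x=Sp_x$ for all $x$. We use the basic fact that a generic framework is locally completable if and only if all its motions are trivial [18]. The next lemma is proved by the spanning tree argument of [10], which goes back to the work of Tay [20] and Whiteley [22] on body-bar frameworks.

**Lemma 4.** *Suppose that $p$ is generic and every cluster has at least $d-1$ vertices. Let $F_0\subseteq F$. Then all motions of $(G-F_0,p)$ are trivial if and only if $H-F_0$ is $k$-tree-connected.*

*Proof.* On a cluster $C_u$, a motion has the form $m_x=S_up_x$ for a unique skew-symmetric $S_u$. Indeed, if $|C_u|\ge d$, define $S_u$ by this formula on a basis chosen among the $p_x$. Then (2) shows that $S_u$ is skew-symmetric and that every $m_z-S_up_z$, $z\in C_u$, is orthogonal to the basis. If $|C_u|=d-1$, complete the $p_x$ to a basis by a vector $a$. Skew-symmetry then amounts to the equations $\langle S_ua,p_x\rangle=-\langle a,m_x\rangle$ and $\langle S_ua,a\rangle=0$, which have a unique solution $S_ua$.

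So the motions correspond to the families $(S_u)_{u\in U}$ of skew-symmetric matrices with

$$p_x^\top(S_v-S_u)p_y=0\qquad(xy\in F\setminus F_0,\ x\in C_u,\ y\in C_v),\tag{4}$$

and the trivial motions correspond to the constant families.

Suppose that a partition of $U$ into $r$ parts is crossed by fewer than $k(r-1)$ edges of $H-F_0$. The solutions of (4) which are constant on each part form a space of dimension greater than $k$, so one of them is not constant.

Conversely, let $T_{ij}$, $1\le i<j\le d$, be edge-disjoint spanning trees of $H-F_0$. For each bar $xy$ of $T_{ij}$, replace $p_x$ and $p_y$ in (4) by the $i$th and $j$th unit vectors. Its equation becomes $S_u[i,j]=S_v[i,j]$, so the new system has only constant solutions. By (G2) the same is true of (4). □

**Theorem 5** ([10])**.** *Let $H$ be a connected loopless multigraph with at least two edges. Then $G_H^\circ$ is locally completable in $\mathbb R^d$ if and only if $H$ is $\binom d2$-tree-connected.*

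*Proof.* By Lemma 4 it suffices to show that both properties fail if some cluster has $|C_u|\le d-2$. In this case $u$ has degree less than $k$, so $H$ is not $k$-tree-connected.

A vertex $x\in C_u$ has $|C_u|+1\le d-1$ neighbours. It also has a non-neighbour $z$, since $|C_u|+1\le|F|+1<2|F|=n$. For generic $p$, (G1) gives a vector $m_x$ orthogonal to all $p_w$, $w\in N(x)$, but not to $p_z$. Setting $m=0$ elsewhere gives a motion. It violates (2) for the pair $xz$ and so is not trivial. □

### 4.2 Global completability

For sufficiency we use Tanigawa's idea [19] that the relative position of two clusters does not depend on the ends of a redundant bar. Derivations let us apply this idea at every generic $p$. Necessity is Hendrickson's argument [8], with Lemma 2 in place of Sard's theorem.

**Theorem 6** ([10])**.** *Let $H$ be a connected loopless multigraph with at least two edges, and let $(G_H^\circ,p)$ be generic in $\mathbb R^d$. Then the following are equivalent:*

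*(a) $(G_H^\circ,p)$ is globally completable;*

*(b) $H$ is highly $\binom d2$-tree-connected.*

*Proof.* Suppose that (b) holds, and let $(G,q)$ be equivalent to $(G,p)$. Every cluster has at least $k+1\ge d$ vertices. Hence for each $w\in U$ there is a unique orthogonal matrix $A_w$ with $q_z=A_wp_z$ for all $z\in C_w$, and its entries lie in $\mathbb Q(p,q)$. As $H$ is connected, it suffices to prove that $A_u=A_v$ for every bar $e=xy$ with $x\in C_u$ and $y\in C_v$.

By Lemmas 4 and 2, the motions of $(G-e,q)$ form a space of dimension $k$. Since $q$ spans $\mathbb R^d$, they are all trivial. Let $D=D_t$, where $t$ is a coordinate of $p_x$ or $p_y$, and put $m_z=(DA_w)p_z$ for $z\in C_w$. For $z,z'\in C_w$ we have

$$\langle q_z,m_{z'}\rangle+\langle q_{z'},m_z\rangle=p_z^\top D(A_w^\top A_w)\,p_{z'}=0.$$

For a bar $zz'\ne e$ we have $Dp_z=Dp_{z'}=0$, so the left hand side equals $D\langle q_z,q_{z'}\rangle=D\langle p_z,p_{z'}\rangle=0$. Thus $m$ is a motion of $(G-e,q)$. It is trivial, so there is a skew-symmetric $S$ with $DA_w=SA_w$ for all $w$. The matrix $B=A_u^\top A_v-I$ therefore satisfies

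$$DB=A_u^\top(S^\top+S)A_v=0.$$

Equation (1) for $e$ says that $p_x^\top Bp_y=0$. Applying $D_t$ for each coordinate $t$ of $p_x$ gives $Bp_y=0$. Doing the same with the coordinates of $p_y$ gives $B=0$. Hence $A_u=A_v$.

Now suppose that (a) holds. By Theorem 5, $H$ is $k$-tree-connected, so all clusters have at least $k\ge d-1$ vertices. Some cluster has at least $d$ vertices, since $k\ge d$ for $d\ge3$ and $H$ has a vertex of degree at least two. Assume that $H-e$ is not $k$-tree-connected for some bar $e=xy$. Lemma 4 gives

$$\operatorname{rank}C(G-e,p)=\operatorname{rank}C(G,p)-1=dn-k-1.\tag{5}$$

Let $W$ be the set of all $q$ for which $(G-e,q)$ is equivalent to $(G-e,p)$. It is compact because of the loops. The Jacobian of its defining equations is $C(G-e,q)$. By Lemma 2 and (G2) this has maximum rank on $W$, and hence constant rank near $W$. So $W$ is a smooth manifold of dimension $k+1$.

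Every $q\in W$ spans $\mathbb R^d$, so the $k$-dimensional group $O(d)$ acts freely on $W$. The quotient of a manifold by a smooth free action of a compact Lie group is a manifold, and the dimensions subtract [16, Theorem 21.10]. The component of $W/O(d)$ containing $[p]$ is therefore a circle. By (5), the function $[q]\mapsto\langle q_x,q_y\rangle$ has non-zero derivative at $[p]$. Its value there is thus not extreme, and is taken at a second point $[q]$ of the circle. Then $(G,q)$ is equivalent but not congruent to $(G,p)$, contradicting (a). □

## 5 Concluding Remarks

The proof of Lemma 2 uses only the chain rule. It applies to the Jacobian of any polynomial map with rational coefficients, at a generic point and a second point with the same image. In particular it also gives the first step of Connelly's proof for bar-and-joint frameworks.

The converse of Theorem 3 is false [10, 18], and global completability in $\mathbb R^2$ can depend on the choice of generic framework [11]. The proof of Theorem 3 uses neither the order nor the topology of $\mathbb R$. It shows, without change, that under the same hypotheses $P^\top P=Q^\top Q$ holds for every complex solution $q:V\to\mathbb C^d$ of (1), with the scalar product extended bilinearly.

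## References

[1] A. Y. Alfakih and Y. Ye, On affine motions and bar frameworks in general position, arXiv:1009.3318.

[2] R. Connelly, Generic global rigidity, *Discrete Comput. Geom.* 33 (2005) 549–563.

[3] R. Connelly, S. J. Gortler, and L. Theran, Affine rigidity and conics at infinity, arXiv:1605.07911.

[4] R. Connelly, T. Jordán, and W. Whiteley, Generic global rigidity of body-bar frameworks, *J. Combin. Theory Ser. B* 103 (2013) 689–705.

[5] J. Cruickshank, F. Mohammadi, A. Nixon, and S. Tanigawa, Identifiability of points and rigidity of hypergraphs under algebraic constraints, arXiv:2305.18990.

[6] D. Garamvölgyi, Stress-linked pairs of vertices and the generic stress matroid, arXiv:2308.16851, version of September 2023.

[7] S. J. Gortler, A. D. Healy, and D. P. Thurston, Characterizing generic global rigidity, *Amer. J. Math.* 132 (2010) 897–939.

[8] B. Hendrickson, Conditions for unique graph realizations, *SIAM J. Comput.* 21 (1992) 65–84.

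[9] A. W. Ingleton, Representation of matroids, in *Combinatorial Mathematics and its Applications*, Academic Press, 1971, 149–167.

[10] B. Jackson, T. Jordán, and S. Tanigawa, Combinatorial conditions for the unique completability of low-rank matrices, *SIAM J. Discrete Math.* 28 (2014) 1797–1819. Theorem numbers refer to EGRES Technical Report TR-2014-01.

[11] B. Jackson, T. Jordán, and S. Tanigawa, Unique low rank completability of partially filled matrices, *J. Combin. Theory Ser. B* 121 (2016) 432–462.

[12] T. Jordán and S. Tanigawa, Characterizing globally linked pairs in graphs, arXiv:2603.25428.

[13] F. J. Király, L. Theran, and R. Tomioka, The algebraic combinatorial approach for low-rank matrix completion, arXiv:1211.4116.

[14] S. Lang, *Algebra*, revised third edition, Springer, 2002.

[15] M. Laurent and A. Varvitsiotis, Positive semidefinite matrix completion, universal rigidity and the Strong Arnold Property, arXiv:1301.6616.

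[16] J. M. Lee, *Introduction to Smooth Manifolds*, second edition, Springer, 2013.

[17] C. St. J. A. Nash-Williams, Edge-disjoint spanning trees of finite graphs, *J. London Math. Soc.* 36 (1961) 445–450.

[18] A. Singer and M. Cucuringu, Uniqueness of low-rank matrix completion by rigidity theory, *SIAM J. Matrix Anal. Appl.* 31 (2010) 1621–1641.

[19] S. Tanigawa, Sufficient conditions for the global rigidity of graphs, arXiv:1403.3742.

[20] T.-S. Tay, Rigidity of multi-graphs I: linking rigid bodies in n-space, *J. Combin. Theory Ser. B* 36 (1984) 95–112.

[21] W. T. Tutte, On the problem of decomposing a graph into n connected factors, *J. London Math. Soc.* 36 (1961) 221–230.

[22] W. Whiteley, The union of matroids and the rigidity of frameworks, *SIAM J. Discrete Math.* 1 (1988) 237–255.
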